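# Sharp Dwell-Time and $\mathcal L_2$-Gain Asymptotics for LPV Systems with Piecewise Constant Parameters near the Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case growth rate of an LPV system with piecewise constant parameters and time-varying delay is computed to leading order for a long dwell-time $T$, a small delay-rate bound $\mu$, and a delay bound just below the frozen delay margin. Each critical frozen system is assumed to have one simple pair of imaginary roots, crossing transversally. For smooth data on a polytope with a unique, nondegenerate worst parameter, the margin lost is asymptotically an explicit combination of $\mu$ and $T^{-2}$. In that case the $\mathcal L_2$-gain is also evaluated asymptotically, and the growth-rate formula is extended to networks of any size with non-commuting symmetric topologies.

## 1. Introduction

Linear parameter-varying (LPV) systems with piecewise constant parameters were studied by Briat (2015). Zakwan and Ahmed (2020) added a time-varying delay and proposed clock-dependent LMI tests for stability and $\mathcal L_2$-performance. Their model involves three constants: a delay bound $h$, a one-sided rate bound $\dot d\le\mu$, and a minimum dwell-time $T$.

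Other sufficient dwell-time conditions for switched delay systems appear in Yan and Özbay (2008), Chen and Zheng (2010), Koru et al. (2016) and Mazenc et al. (2017). Kao and Rantzer (2007) give sufficient conditions for rate-bounded delays. Converse Lyapunov theorems (Wirth, 2005; Briat et al., 2026) are exact, but do not locate the stability boundary explicitly.

We ask how much delay margin is really lost through rare parameter jumps and a slowly increasing delay. Let $h_0$ be the margin for constant parameters and delays. The classical dwell-time argument (Morse, 1996) divides the logarithm of an overshoot by a decay rate, and so requires $T$ of order $(h_0-h)^{-1}$. Assuming a simple transversal root crossing, we obtain three results, for which we know of no precedent.

First, Theorem 1 gives the growth rate to first order for any compact parameter set. The classical order can be attained only if several parameter values become critical together.

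Second, for $C^2$ data on a polytope with a unique nondegenerate critical parameter, Theorem 2 gives the true margin as
$$h^*(T,\mu)=h_0-\frac{b\mu+cT^{-2}}{a}+o(\mu+cT^{-2})\tag{1}$$
when $(\mu,1/T)\to0$. The constants $a,b,c$ are explicit. For $\mu=0$, the minimum dwell-time therefore diverges like $(h_0-h)^{-1/2}$ if $c>0$, and stays bounded if $c=0$.

Third, under the same hypotheses, Theorem 3 extends (1) to symmetric networks without the commutativity used in the multi-agent example of Zakwan and Ahmed. Theorem 4 gives the asymptotic $\mathcal L_2$-gain. One consequence is that the fixed-topology consensus margin of Olfati-Saber and Murray (2004) survives switching among uniformly connected undirected graphs, under a finite dwell-time independent of their size.

The destabilizing mechanism is classical parametric resonance. We also use reduction to critical modes (Hale, 1966), the workload formula of Loynes (1962), and cycle means as in the dwell-time bounds of Karabacak (2013). The main work is to show that no admissible signals, including those with large jumps, beat the resonant ones.

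Section 2 treats stability and Section 3 performance. Section 4 contains examples, and Section 5 concludes.

We write $x_t(\theta)=x(t+\theta)$ and $y_+=\max\{y,0\}$. Complex conjugation is denoted by a bar, and $\mathbb C$ is regarded as a real Euclidean plane. An error is $o(y)$ if, for every $\eta>0$, its modulus is at most $\eta y$ sufficiently near the stated limit.

## 2. Stability analysis near the delay margin

### 2.1 Preliminaries

Consider
$$\Sigma_s:\quad\begin{cases}\dot x(t)=A(\rho)x(t)+A_d(\rho)x(t-d(t))+E(\rho)w(t),\\ z(t)=C(\rho)x(t)+C_d(\rho)x(t-d(t))+F(\rho)w(t),\end{cases}$$
with real matrices continuous on a compact set $\mathcal P$. Until Section 3, $w=0$. The parameter is constant on intervals $[t_k,t_{k+1})$ of lengths $T_k\ge T$, where $t_0=0$. The delay belongs to
$$\mathscr D=\{d:\mathbb R_{\ge0}\to[0,h]\ :\ d(t)-d(u)\le\mu(t-u)\text{ for }t\ge u\}.$$
Our lower bounds use smooth delays, so the results are unchanged if $d$ must be differentiable.

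The *frozen delay margin* $h_0$ is the least constant $d\ge0$ for which $\det(sI-A(\rho)-A_d(\rho)e^{-sd})$ has a root with $\operatorname{Re}s\ge0$ for some $\rho\in\mathcal P$. These *critical* parameters form a compact set $\mathcal C$.

**Assumption 1.** We have $0<h_0<\infty$. For each $\rho\in\mathcal C$, the imaginary roots at $d=h_0$ are one simple pair $\pm i\omega$ with $\omega>0$, and there $a(\rho):=\operatorname{Re}\,\partial s/\partial d>0$.

We take $h\le h_0$ and set
$$\varepsilon=h_0-h,\qquad \nu=\varepsilon+\mu,\qquad f(t)=h-d(t)\in[0,h_0].$$
The rate bound gives
$$f(u)-\mu(t-u)\le f(\cdot)\le f(t)+\mu(t-u)\quad\text{on }[u,t].\tag{2}$$

The state space is the Hilbert space $X=H^1([-h_0,0],\mathbb R^n)$. Solutions with continuous initial data enter it after time $h_0$. Let $U(t,u)$ map $x_u$ to $x_t$, and write $S_\rho(t)$ for $U(t,0)$ when $\rho$ is constant and $d\equiv h_0$.

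The *growth rate* $\Lambda(h,T,\mu)$ is the infimum of those $\lambda$ for which $e^{-\lambda t}\|U(t,0)\|$ is bounded over all $t\ge0$ and all admissible signals. It is nondecreasing in $h$ and nonincreasing in $T$. Define
$$h^*(T,\mu)=\sup\{h:\Lambda(h,T,\mu)<0\},\qquad T^*(h)=\inf\{T:\Lambda(h,T,0)<0\}.$$

On a compact neighbourhood $\mathcal N$ of $\mathcal C$ in $\mathcal P$, the root $i\omega$ at $d=h_0$ continues to a simple root $s_\rho$, with real part $\sigma(\rho)\le0$. Let $v_\rho$ and $\psi_\rho$ be right and left null vectors of the characteristic matrix, normalized by
$$|v_\rho|=1,\qquad \psi_\rho\big(I+h_0e^{-s_\rho h_0}A_d(\rho)\big)v_\rho=1.$$
Locally they can be chosen as regular as the data. With $\phi_\rho(\theta)=e^{s_\rho\theta}v_\rho$, define
$$Z_\rho\phi=\psi_\rho\phi(0)+\int_{-h_0}^0e^{-s_\rho(\theta+h_0)}\psi_\rho A_d(\rho)\phi(\theta)\,d\theta,$$
$$V_\rho\zeta=2\operatorname{Re}(\zeta\phi_\rho),\qquad Q_\rho=I-V_\rho Z_\rho.$$

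**Proposition 1** (Hale and Verduyn Lunel, 1993, Chapter 7). *Under Assumption 1, for $\mathcal N$ small enough:*

*(i) $Z_\rho V_\rho=I$, the projection $Q_\rho$ commutes with $S_\rho(t)$, and $\|S_\rho(t)Q_\rho\|\to0$ as $t\to\infty$, uniformly on $\mathcal N$.*

*(ii) If $\dot x=A(\rho)x+A_d(\rho)x(t-h_0)+y$, then*
$$\tfrac{d}{dt}Z_\rho x_t=s_\rho Z_\rho x_t+\psi_\rho y(t).\tag{3}$$

*(iii) Frozen systems with $(\rho,d)$ in a compact subset of $\mathcal P\times[0,h_0]$ disjoint from $\mathcal C\times\{h_0\}$ are uniformly exponentially stable.*

The usual supremum-norm statements pass to $X$ because the equation bounds $\dot x$. Uniformity follows from compactness and (5) below. Fix $\ell_0\ge1$ such that $\|S_\rho(t)Q_\rho\|\le1/4$ for $t\ge\ell_0$, and introduce the uniformly equivalent Hilbert norms
$$\|\phi\|_\rho^2=|Z_\rho\phi|^2+\|Q_\rho\phi\|^2.$$

We need some elementary estimates. For a constant $d'$, Cauchy–Schwarz and Fubini give
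$$\|x(\cdot-d(\cdot))-x(\cdot-d')\|_{L_2[u,t]}\le\sqrt2\,\sup|d-d'|\;\|\dot x\|_{L_2[u-h_0,t]}.\tag{4}$$
By Gronwall's inequality, $U$ is bounded on intervals of bounded length. If $U'$ corresponds to a constant pair $(\rho',d')$, then on such intervals
$$\|U-U'\|=O\big(\sup|d-d'|+\sup\|A(\rho)-A(\rho')\|+\sup\|A_d(\rho)-A_d(\rho')\|\big).\tag{5}$$
Finally, let $G$ be a $2\times2$ block operator between Hilbert sums, with $\|G_{11}\|\ge3/4$ and $\|G_{22}\|\le1/2$. Comparison with the matrix of block norms yields
$$\|G\|\le\|G_{11}\|+4\max\{\|G_{12}\|,\|G_{21}\|\}^2.\tag{6}$$

A jump from $\rho$ to $\rho'$ amplifies the critical mode by at most
$$J(\rho,\rho')=\|Z_{\rho'}V_\rho\|=|Z_{\rho'}\phi_\rho|+|Z_{\rho'}\bar\phi_\rho|.$$
This function is continuous, and $J(\rho,\rho)=1$.

To measure the effect of delay variation at $\rho\in\mathcal C$, put
$$p=\omega|\psi_\rho A_d(\rho)\bar v_\rho|,\qquad g(t)=p\cos2\omega t-a,\qquad m(t)=\max_{u\le t}\int_u^tg,$$
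$$b(\rho)=\frac\omega\pi\int_0^{\pi/\omega}m(t)\,dt,\qquad r(\rho)=b(\rho)\mu-a(\rho)\varepsilon.$$
The number $b$ is continuous in $(a,p,\omega)$ and vanishes exactly when $p\le a$.

For $p>a$, let $\kappa=\sqrt{p^2/a^2-1}$, and let $\xi\in(0,2\pi)$ solve $\xi-\sin\xi=\kappa(1-\cos\xi)$. At time $y/(2\omega)$ after an upward zero of $g$, the function $m$ equals $\frac a{2\omega}(\sin y+\kappa(1-\cos y)-y)$ for $y\le\xi$. It vanishes for the rest of the period. Hence
$$b=\frac a{4\pi\omega}\Big(1-\cos\xi+\kappa(\xi-\sin\xi)-\frac{\xi^2}2\Big).\tag{7}$$

### 2.2 Estimates between two jumps

In this subsection the parameter $\rho$ is constant. We fix $\eta\in(0,1)$ and $\rho_0\in\mathcal C$, and evaluate $\omega,a,b,p,g,r$ at $\rho_0$.

**Proposition 2.** *Let $\ell$ be a multiple of $\pi/\omega$ and $\varphi\in\mathbb R$. Every $f\ge0$ satisfying (2) obeys*
$$\int_0^\ell f(t)g(t+\varphi)\,dt\le\frac p\omega f(\ell)+\mu b\ell.$$
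*For some smooth such $f\le\mu\pi/\omega$ supported in $(0,\ell)$, the integral is at least $\mu b(\ell-2\pi/\omega)$.*

*Proof:* Shift $g$ and $m$ by $\varphi$. The function $m$ is Lipschitz, $0\le m\le p/\omega$, and $\dot m\ge g$ almost everywhere. Since $df\ge-\mu\,dt$,
$$\int fg\le\int f\dot m=[fm]_0^\ell-\int m\,df\le\frac p\omega f(\ell)+\mu b\ell.$$

If $b=0$, take $f=0$ for the second claim. Otherwise, on each complete positive excursion $(u,u')\subset[0,\ell]$ of $m$, take $f(t)=\mu(u'-t)$, and put $f=0$ elsewhere. On an excursion $\dot m=g$, so each one contributes $\mu\int_u^{u'}m=\mu b\pi/\omega$. There are at least $\ell\omega/\pi-1$ excursions. Smoothing $f$ costs arbitrarily little. $\square$

**Proposition 3.** *Fix $\ell>0$. If $\rho$ is close to $\rho_0$ and $\Delta=\sup_{[0,\ell]}(h_0-d)$ is small, then for all $|\zeta|=1$,*
$$\Big|\log|Z_\rho U(\ell,0)V_\rho\zeta|-\sigma(\rho)\ell-\int_0^\ell(h_0-d(t))g(t+\varphi)\,dt\Big|\le\eta\Delta,$$
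*where $\varphi$ depends on $\zeta$ but not on $d$.*

*Proof:* Let $x$ start from $V_\rho\zeta$, and put $x^0(t)=2\operatorname{Re}(\zeta e^{s_\rho t}v_\rho)$. By (5), $x-x^0=O(\Delta)$ in $H^1$. Apply (4) to this difference and Taylor's formula to $x^0$. The forcing in (3) is then
$$y(t)=(h_0-d(t))A_d\dot x^0(t-h_0)+O(\Delta^2)\quad\text{in }L_2.$$
Therefore
$$Z_\rho x_\ell=e^{s_\rho\ell}\zeta\Big[1+\int_0^\ell(h_0-d)\Psi\,dt+O(\Delta^2)\Big],$$
$$\Psi(t)=s_\rho e^{-s_\rho h_0}\psi_\rho A_dv_\rho+\bar s_\rho e^{-\bar s_\rho h_0}\psi_\rho A_d\bar v_\rho\,\frac{\bar\zeta}{\zeta}\,e^{(\bar s_\rho-s_\rho)t}.$$
At $\rho_0$, the first term is $-\partial s/\partial d$ and the second has modulus $p$. Thus $\operatorname{Re}\Psi(t)=g(t+\varphi)$. Take logarithms and use continuity in $\rho$. $\square$

The next estimate covers all admissible delays, including those that fall far below $h$.

**Proposition 4.** *(i) There are a neighbourhood $\mathcal U$ of $\rho_0$ and a constant $K_0$ with the following property. For each $K\ge0$, if $\nu$ is small and $t-u$ is large, then for all $\rho\in\mathcal U$ and $d\in\mathscr D$,*
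$$\log\|U(t,u)\|_\rho\le(t-u)\big(\sigma(\rho)+r+\eta\nu\big)+K_0f(t)-Kf(u).\tag{8}$$

*(ii) For $\rho$ in a compact subset of $\mathcal P\setminus\mathcal C$, the norm $\|U(t,u)\|$ decays exponentially in $t-u$, uniformly in $\rho$, $h\le h_0$, small $\mu$ and $d\in\mathscr D$.*

*Proof:* It suffices to prove (8) with $4\eta$ in place of $\eta$. Write $r'=\sigma(\rho)+r+3\eta\nu$.

*Short blocks.* Choose $\alpha\in(0,a)$ such that replacing $a$ by $a-\alpha$ increases $b$ by at most $\eta$. Put $M=1+p/\omega$ and $L=(M+1)/\alpha$. Take a multiple $\ell$ of $\pi/\omega$ with $\ell\ge\max\{L,\ell_0,\alpha L^2/\eta\}$.

Apply Proposition 2 to $g+\alpha$ and use $\int_0^\ell f\ge Lf(0)-\mu L^2/2$. This gives
$$\int_0^\ell(\varepsilon+f)\,g(t+\varphi)\,dt\le\ell(r+2\eta\mu)+(M-1)f(\ell)-(M+1)f(0).$$
In the splitting defined by $Z_\rho$ and $Q_\rho$, the off-diagonal blocks of $U(\ell,0)$ are $O(\Delta)$. Use (6) and Proposition 3 with tolerance $\eta/2$. Their combined error is at most $\eta\Delta\le f(\ell)+\eta\nu\ell$, provided that $\Delta\le3f_0$ for a suitable $f_0>0$. In that case
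$$\log\|U(\ell,0)\|_\rho\le\ell r'+M\big(f(\ell)-f(0)\big)-f(0).\tag{9}$$

*Long blocks.* By Proposition 1(iii) and (5), there are $\ell'\ge\ell$ and $f_1\in(0,f_0]$ such that $\log\|U(\ell',0)\|_\rho\le-3$ whenever $f(0)\ge f_0$ and $|f-f(0)|\le2f_1$ on $[0,\ell']$. Let $M'\ge0$ bound $\log\|U\|_\rho$ on all intervals of length at most $\ell'$, and define
$$W(y)=My+(M'+3)(y-f_0)_+/f_1.$$
Shrink $\mathcal U$ and $\nu$ so that $2\ell'(|\sigma(\rho)|+|r'|)\le1$.

*Concatenation.* Starting at $u$, lay down a block of length $\ell$ if the current value of $f$ is at most $f_0$, and of length $\ell'$ otherwise. We claim that a block of length $\ell_j$, on which $f$ goes from $f^-$ to $f^+$, satisfies
$$\log\|U\|_\rho\le\ell_jr'+W(f^+)-W(f^-)-\min\{f^-,1\}.\tag{10}$$
There are three cases, with $\nu$ small in each.

- If $f^+\ge\max\{f^-,f_0\}+f_1$, then $W$ increases by at least $M'+3$, which gives (10).
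- Otherwise, if $f^->f_0$, then (2) gives $|f-f^-|\le2f_1$ on the block. So $\log\|U\|_\rho\le-3$, while $W$ decreases by at most $O(\mu)\le1$.
- In the remaining case, $f^-\le f_0$ and $f^+\le2f_0$. Then $\Delta\le3f_0$, and (9) gives (10).

Stop when the remaining length $t'$ lies in $[\ell,\ell+\ell')$. Since $\|S_\rho(t')\|_\rho=e^{\sigma(\rho)t'}$, estimates (2) and (5) bound the contribution of this piece by $\sigma(\rho)t'+O(\nu+f(t))$. Summing,
$$\log\|U(t,u)\|_\rho\le(t-u)r'+K_0\big(f(t)+\nu\big)-\sum_j\min\{f_j^-,1\}.$$
By (2), the first $\lceil K(1+h_0)\rceil$ terms of the sum total at least $Kf(u)-O(\mu)$. For large $t-u$, all the $O(\nu)$ terms together are at most $\eta\nu(t-u)$. This proves (i).

For (ii), every constant delay in $[0,h_0]$ gives a stable system. Use only long blocks, the norm of $X$, and $f_0=0$. The first two cases give $\log\|U\|\le W(f^+)-W(f^-)-2$ on every block, and $W$ is bounded. $\square$

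For the matching lower bound, put $\chi(t)=\|Q_\rho x_t\|/|Z_\rho x_t|$.

**Proposition 5.** *Let $R\ge1$. There are constants $\ell,K_1$ such that the following holds for $\rho$ near $\rho_0$ and $\nu$ small. Given $T>0$ and an initial state with $\chi(0)\le R$, one can choose $T'\in[T,T+K_1]$ and a smooth admissible delay, equal to $h$ near $0$ and $T'$, such that $Z_\rho x_{T'}$ has any prescribed argument and, for $0\le u\le t\le T'$,*
$$\chi(t)\le K_1\big(2^{-t/\ell}\chi(0)+\nu\big),$$
$$\log\frac{|Z_\rho x_t|}{|Z_\rho x_u|}\ge(t-u)\big(\sigma(\rho)+r-\eta\nu\big)-K_1\nu.$$

*Proof:* Take a multiple $\ell\ge\ell_0$ of $\pi/\omega$ with $2\pi b/\omega\le\eta\ell/3$. On each block of length $\ell$, use the smooth $f$ of Proposition 2, with $\varphi$ determined by the current argument of $Z_\rho x$.

The block operator is $S_\rho(\ell)+O(\nu)$, and we may assume $e^{\sigma(\rho)\ell}\ge3/4$. So $\chi_j=\chi(j\ell)$ satisfies $\chi_{j+1}\le\chi_j/2+O(\nu)$. Hence $\chi_j\le R$ and $\chi_j\le2^{-j}\chi_0+O(\nu)$.

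By Propositions 2 and 3, the increment of $\log|Z_\rho x|$ on block $j$ is at least
$$\ell\big(\sigma(\rho)+r-\tfrac23\eta\nu\big)-O(\nu\chi_j).$$
Over $[u,t]$, the last terms sum to $O(\nu)+O(\nu^2)(t-u)$.

After $\lceil T/\ell\rceil$ blocks, keep $d=h$. During a further time $t'\le3\pi/\omega$, the coordinate $Z_\rho x$ is multiplied by $e^{s_\rho t'}(1+O(\nu))$, so its argument takes every value. Stop at the prescribed one. This final wait and any incomplete blocks affect only $K_1$. $\square$

### 2.3 Dwell-time asymptotics

**Theorem 1.** *Under Assumption 1, as $(\varepsilon,\mu,1/T)\to0$,*
$$\Lambda=\Lambda_1+o(\nu+T^{-1}),\qquad \Lambda_1=\sup\frac1k\sum_{j=1}^k\Big[\frac{\log J(\rho_j,\rho_{j+1})}T+r(\rho_j)\Big],$$
*where the supremum is over $k\ge1$ and $\rho_1,\dots,\rho_k\in\mathcal C$, with $\rho_{k+1}=\rho_1$.*

*Proof: Lower bound.* A cycle with $\sum\log J<0$ is beaten by one of its points, taken as a cycle of length one. The remaining cycles define linear forms in $(\varepsilon,\mu,1/T)$ with bounded coefficients. Finitely many of them approximate $\Lambda_1$ within $\eta(\nu+T^{-1})$, so it suffices to treat one fixed cycle.

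Visit its points repeatedly using Proposition 5. End each visit at an argument that maximizes $|Z_{\rho_{j+1}}V_{\rho_j}\zeta|$ over $|\zeta|=1$. Before each jump, $\chi=o(1)$. The jump therefore multiplies the modal amplitude by $J(\rho_j,\rho_{j+1})+o(1)$, and leaves $\chi$ below a constant $R$ depending only on the cycle. Each visit lasts $T+O(1)$, which gives the bound.

*Upper bound.* There is a constant $K_3$, depending only on the system, such that all $\rho_1,\dots,\rho_k\in\mathcal C$ and $T_j\ge T$ satisfy
$$\sum_{j<k}\log J(\rho_j,\rho_{j+1})+\sum_{j\le k}T_j\big(r(\rho_j)-\Lambda_1\big)\le K_3.\tag{11}$$
Indeed, $r\le\Lambda_1$, so we may take $T_j=T$. Partition $\mathcal C$ into $n_0$ sets, within each of which $J\ge1/2$. Cut the sequence after its last visit to the set containing $\rho_1$, and repeat with the remainder. There are at most $n_0$ pieces, and each closes to a cycle at a cost of at most $\log2$. Thus $K_3=n_0\log(2\max J)$ works.

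Fix $\eta$ with $\log(2\eta)\le-K_3$. Choose $\ell_1$ large, and cover $\mathcal C$ by finitely many small open neighbourhoods from Proposition 4(i). Call a dwell interval *near* if its parameter lies in one of them, and label it by that neighbourhood's centre $\rho_k$.

Surround each jump by the window $[t_k-\ell_1,t_k+\ell_1]$. Between two near intervals, measure the window operator in the norms of their actual parameters. By Proposition 1(i), (2) and (5), its log-norm is at most
$$\log\big(J(\rho_{k-1},\rho_k)+\eta^2\big)+K_2\big(\nu+f(t_k+\ell_1)\big).$$
Between windows use (8) with $K=K_0+K_2$, taking the largest $K_0$ in the cover. By (2), the terms in $f$ cancel up to $O(\nu)$ at each such jump. For large $T$ and small $\nu$, the contributions to $\log\|U\|$ are then bounded as follows.

- A near interval contributes at most $T_k(r(\rho_k)+2\eta\nu)$.
- A jump between near intervals contributes at most $\log J+\eta$ if $J\ge\eta$, and at most $-K_3$ otherwise.
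- By Proposition 4(ii), any other interval contributes at most $T_k\Lambda_1-K_3$. This includes its adjacent windows, the changes of norm and the uncancelled terms in $f$.

Cut the trajectory at the intervals of the last type and at the jumps with $J<\eta$. Apply (11) to each remaining run. The cut following a run pays for its constant $K_3$. Hence $\Lambda\le\Lambda_1+2\eta\nu+\eta/T$. $\square$

If $\mathcal C$ is a single point, the $1/T$ term vanishes. We now find the term that replaces it.

**Assumption 2.** The set $\mathcal P$ is a convex polytope, $A$ and $A_d$ are $C^2$ near $\mathcal P$, and $\mathcal C=\{\rho_*\}$. Let $\mathcal T$ be the direction space of the smallest face containing $\rho_*$. Then $\nabla\sigma(\rho_*)\cdot(\rho-\rho_*)<0$ for all $\rho\in\mathcal P$ outside that face, and $\mathcal H=-\nabla^2\sigma(\rho_*)$ is positive definite on $\mathcal T$.

These are the usual nondegeneracy conditions for the maximum of $\sigma$. With all quantities evaluated at $\rho_*$, define
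$$q(\delta)=\psi_*\big(DA[\delta]+e^{i\omega h_0}DA_d[\delta]\big)\bar v_*,$$
$$c=\max_{\delta\in\mathcal T}\Big(\frac{|q(\delta)|}\omega-\frac12\delta^T\mathcal H\delta\Big).$$
Thus $c=0$ at a vertex. For a scalar parameter in the interior, $c=|q(1)|^2/(2\omega^2\mathcal H)$.

**Theorem 2.** *Under Assumptions 1 and 2, as $(\varepsilon,\mu,1/T)\to0$,*
$$\Lambda=-a\varepsilon+b\mu+\frac c{T^2}+o\Big(\nu+\frac c{T^2}\Big).\tag{12}$$
*Consequently (1) holds. If $c>0$, then*
$$T^*(h)\sim\sqrt{\frac{c}{a(h_0-h)}}\qquad\text{as }h\uparrow h_0.$$
*If $c=0$, then $h^*(T,0)=h_0$ for every sufficiently large finite $T$.*

*Proof: Step 1: small jumps.* For $\rho,\rho'$ within distance $\varrho$ of $\rho_*$, we claim that
$$J(\rho,\rho')J(\rho',\rho)=1+\frac{|q(\rho-\rho')|}\omega+O(\varrho^2).\tag{13}$$
Write $Z_{\rho'}V_\rho\zeta=\alpha\zeta+\beta\bar\zeta$, where $\alpha=1+O(\varrho)$ and $\beta=O(\varrho)$. Since
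$$(Z_\rho V_{\rho'})(Z_{\rho'}V_\rho)=I-(Z_\rho Q_{\rho'})(Q_{\rho'}V_\rho)=I+O(\varrho^2),$$
the left side of (13) equals
$$\frac{|\alpha|+|\beta|}{|\alpha|-|\beta|}+O(\varrho^2)=1+2|\beta|+O(\varrho^2).$$
Now apply (3) at $\rho'$ to the complex solution $e^{\bar s_\rho t}\bar v_\rho$ of the system at $\rho$. This gives $(\bar s_\rho-s_{\rho'})\beta=q(\rho-\rho')+O(\varrho^2)$, and (13) follows.

*Step 2: one dwell interval.* Write $\|\cdot\|_*$ for $\|\cdot\|_{\rho_*}$. For each $\eta>0$ there are $T_0,K_*$ such that, for small $\nu$, every constant $\rho\in\mathcal P$, every $d\in\mathscr D$ and $D=t-u\ge T_0$,
$$\log\|U(t,u)\|_*\le D(r+\eta\nu)+\frac{(1+\eta)c}D+K_*\big(f(t)-f(u)\big).\tag{14}$$

To prove this, let $\delta=\rho-\rho_*$ be small, and split off pieces of length $\ell_0$ at both ends. Between the splittings at $\rho_*$ and $\rho$, the off-diagonal blocks of $S_\rho(\ell_0)$ are $O(|\delta|)$. By (6), its norm from $\|\cdot\|_*$ to $\|\cdot\|_\rho$ is at most $J(\rho_*,\rho)+O(|\delta|^2)$. In the opposite direction it is at most $J(\rho,\rho_*)+O(|\delta|^2)$.

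By (2) and (5), using the actual delay adds at most $K_2(\nu+f(u+\ell_0))$ and $K_2(\nu+f(t))$ to the logarithms of these bounds. Apply (8) to the middle piece with $K=K_0+2K_2$, and set $K_*=K_0+K_2$. Using (2) and (13),
$$\begin{aligned}\log\|U(t,u)\|_*\le{}&\Big\{\frac{|q(\delta)|}\omega+O(|\delta|^2)+(D-2\ell_0)\sigma(\rho)\Big\}\\&+D(r+\eta\nu)+O(\nu)+K_*\big(f(t)-f(u)\big).\end{aligned}$$

Decompose $\delta=\delta_1+\delta_2$ with $\delta_1\in\mathcal T$ and $\delta_2\perp\mathcal T$. Writing $\rho$ as a convex combination of vertices shows that $\nabla\sigma\cdot\delta\le-2\kappa_0|\delta_2|$ for some $\kappa_0>0$. Taylor's formula then gives, near $\rho_*$,
$$\sigma(\rho)\le-\tfrac{1-\eta}2\,\delta_1^T\mathcal H\delta_1-\kappa_0|\delta_2|.$$
For large $D$, the expression in braces is therefore at most
$$\frac{|q(\delta_1)|}\omega-\frac{(1-2\eta)D}2\,\delta_1^T\mathcal H\delta_1\le\frac c{(1-2\eta)D}.$$
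Absorbing $O(\nu)$ and reducing $\eta$ proves (14) near $\rho_*$. For the other parameters it follows from Proposition 4(ii), after increasing $T_0$.

*Step 3: upper bound.* Sum (14) over the dwell intervals. The terms in $f$ telescope and $1/T_k\le T_k/T^2$. A final piece shorter than $T$ contributes a bounded factor. Hence $\Lambda\le r+\eta\nu+(1+\eta)c/T^2$.

*Step 4: lower bound.* Let $\delta_0$ attain the maximum defining $c$, with $\delta_0=0$ if $c=0$. For large $T$, the points $\rho_\pm=\rho_*\pm\delta_0/T$ lie in $\mathcal P$, and
$$\sigma(\rho_\pm)=-(1+o(1))\,\frac{\delta_0^T\mathcal H\delta_0}{2T^2}.$$
Start from $V_{\rho_+}1$ and alternate between $\rho_\pm$ using Proposition 5, always jumping at the most amplifying argument. Then $\chi=o(1)$ at all times.

Since $Z_{\rho_\mp}Q_{\rho_\pm}=O(|\delta_0|/T)$, formula (13) shows that two consecutive jumps multiply the modal amplitude by
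$$1+\frac{2|q(\delta_0)|}{\omega T}+o\Big(\frac{|\delta_0|}T\Big).$$
Each visit lasts $T+O(1)$. Thus, uniformly in $u\le t$, we have $\|Q_*x_t\|=o(|Z_*x_t|)$ and
$$\log\frac{|Z_*x_t|}{|Z_*x_u|}\ge(t-u)\Big[r+\frac c{T^2}-2\eta\Big(\nu+\frac c{T^2}\Big)\Big]-o(1).\tag{15}$$
This proves (12). The other assertions follow from the sign of (12) and the monotonicity of $\Lambda$. $\square$

Estimate (14) uses one Hilbert norm for all parameter values, so it extends to networks. Let $\mathcal P$ be an interval, $A(\rho)=\mathcal A_0+\rho\mathcal A_1$ and $A_d(\rho)=\mathcal B_0+\rho\mathcal B_1$. Consider
$$\dot x=(I_N\otimes\mathcal A_0+\mathcal L(t)\otimes\mathcal A_1)x+(I_N\otimes\mathcal B_0+\mathcal L(t)\otimes\mathcal B_1)x(t-d(t)).$$
Here $d\in\mathscr D$, and $\mathcal L(t)$ is real symmetric, has spectrum in $\mathcal P$, and is piecewise constant with dwell-time $T$. Its values need not commute.

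**Theorem 3.** *If $(A,A_d)$ satisfies Assumptions 1 and 2, then Theorem 2 holds with the same constants for the growth rate taken uniformly over all $N$ and all such $\mathcal L$.*

*Proof:* The Hilbert norm $(\sum_i\|\phi_i\|_*^2)^{1/2}$ on $X^N$ is invariant under $O\otimes I_n$ for every orthogonal $O$. Diagonalizing $\mathcal L$ on one dwell interval therefore shows that (14) holds for the network. It also gives a bound independent of $N$ on shorter intervals. Step 3 then applies unchanged, and the case $N=1$ supplies the lower bound. $\square$

**Remark 1.** For $\mu=0$, the upper bounds cover every constant delay in $[0,h]$, and the lower bounds use $d\equiv h$. The conclusions for $\mu=0$ thus also hold for a constant delay $h$.

## 3. $\mathcal L_2$-performance near the delay margin

Let $\gamma$ be the worst-case $\mathcal L_2$-gain of $w\mapsto z$ in $\Sigma_s$. With the matrices evaluated at $\rho_*$, put
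$$\lambda=a\varepsilon-b\mu-\frac c{T^2},\qquad \Gamma=|(C+e^{-i\omega h_0}C_d)v_*|\;|\psi_*E|.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $\vartheta>0$. If $(\varepsilon,\mu,1/T)\to0$ subject to $\lambda\ge\vartheta\nu>0$, then $\lambda\gamma\to\Gamma$.*

*Proof:* Fix a small $\eta$. Constants in $O(\eta)$ will not depend on $\eta$. The hypothesis gives $\nu+c/T^2=O(\lambda)$. Increase $T_0$ in (14) so that $2c/T_0\le\eta$. Summing (14) gives, for all admissible signals and all $u\le t$,
$$\|U(t,u)\|_*\le Me^{-\lambda'(t-u)},\qquad\lambda'=(1-O(\eta))\lambda,\tag{16}$$
where $M$ depends only on $\eta$ and the system. If the first and last jump-free pieces of $[u,t]$ have length at least $T_0$, then $M$ can be replaced by $e^{2\eta+K_*f(t)}$.

Divide time at the points $j\ell$, where now $\ell=\pi/\omega$. The input-output map becomes a block triangular matrix with bounded diagonal blocks and entries
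$$G_{ij}=\mathcal O_i\,U(i\ell,(j+1)\ell)\,\mathcal R_j,\qquad i>j.$$
Here $\mathcal R_j$ maps the input on block $j$ to its final state, and $\mathcal O_i$ maps the initial state of block $i$ to its output. Both are uniformly bounded. By (4) and Gronwall's inequality, they approach their frozen values $\mathcal R,\mathcal O$ as $(\rho,d)\to(\rho_*,h_0)$ on the block.

Integration over a half-period gives
$$\|\mathcal OV_*\zeta\|=\sqrt{2\ell}\,|(C+e^{-i\omega h_0}C_d)v_*|\,|\zeta|,$$
$$\|(Z_*\mathcal R)^*\zeta\|=\sqrt{\ell/2}\,|\psi_*E|\,|\zeta|.$$
The product of the two constants is $\ell\Gamma$.

*Upper bound.* Choose $\ell_1$ with $\|S_{\rho_*}(\ell_1)Q_*\|\le\eta$. Next choose $\eta_1\le\eta/(2K_*)$ such that staying within $2\eta_1$ of $(\rho_*,h_0)$ changes $\mathcal R$, $\mathcal O$ and $S_{\rho_*}(\ell_1)$ by at most $\eta$.

By Proposition 1(iii) and (5), there are $\ell_2\ge\ell+\ell_1+T_0$ and $\eta_2\le\eta_1$ with the following property. On a jump-free interval of length $\ell_2$, if $d$ varies by at most $\eta_2$ and $(\rho,d)$ is somewhere at distance at least $\eta_1$ from $(\rho_*,h_0)$, then $\|U\|_*\le\eta/M$.

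Call $t\ge\ell_2$ *regular* if $[t-\ell_2,t+\ell_2]$ contains no parameter jump and $d$ varies there by at most $\eta_2$. Suppose that $t=i\ell$ and $u=(j+1)\ell$ are regular and $t-u\ge3\ell_2$.

If $(\rho,d)$ is within $\eta_1$ of $(\rho_*,h_0)$ at both times, split off pieces of length $\ell_1$ at the ends and use the refined form of (16) in the middle. Otherwise, one end supplies the factor $\eta/M$. In both cases,
$$\|G_{ij}\|\le(\ell\Gamma+O(\eta))\,e^{-\lambda'(t-u)}.$$
By Young's inequality, these entries contribute at most $(\Gamma+O(\eta))/\lambda$ to $\gamma$.

The total variation of $d$ over any interval of length $1/\lambda$ is at most $h_0+2\mu/\lambda$. Such an interval therefore contains
$$O\big(1+1/(\lambda T)+\mu/\lambda\big)=o(1/\lambda)$$
irregular grid points. By (16) and the Schur test, the corresponding rows and columns contribute $o(1/\lambda)$. Entries with $t-u<3\ell_2$ contribute $O(1)$. Thus $\limsup\lambda\gamma\le\Gamma+O(\eta)$.

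*Lower bound.* Use the signals and the free solution $x$ of (15). These signals converge uniformly to $(\rho_*,h_0)$. Write $\hat x_j=x_{j\ell}/|Z_*x_{j\ell}|$.

The map $Z_*\mathcal R$ is a multiple of a coisometry. So on each block there is a unit input $w_j$ with $Z_*\mathcal Rw_j=\|Z_*\mathcal R\|\,Z_*\hat x_{j+1}$. Then
$$\mathcal R_jw_j=\|Z_*\mathcal R\|\,\hat x_{j+1}+y_j,$$
where $y_j$ is bounded and $Z_*y_j=o(1)$. After a sufficiently long fixed time, the free response to $y_j$ has norm at most $\eta/M$. By (16), all the $y_j$ together contribute at most $O(\eta)/\lambda+O(1)$ to the state.

The other contributions at time $i\ell$ are nonnegative multiples of $\hat x_i$. By (15), for all sufficiently large $i$, their coefficients sum to at least
$$(1-O(\eta))\,\frac{\|Z_*\mathcal R\|}{\ell\lambda}.$$
Since $Q_*\hat x_i=o(1)$, the output on every late block has norm at least $(\Gamma-O(\eta))/\lambda$. Truncating the input after many blocks gives $\liminf\lambda\gamma\ge\Gamma-O(\eta)$. Finally let $\eta\to0$. $\square$

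**Remark 2.** Suppose also that $\mu=0$, $c>0$ and $\Gamma>0$, and that $T/T^*(h)$ stays above a constant greater than one. As $h\uparrow h_0$, Theorems 2 and 4 give
$$\gamma\sim\frac{\Gamma}{a(h_0-h)}\cdot\frac1{1-(T^*(h)/T)^2}.$$

## 4. Illustrations

The three examples have minimum dwell-times of order $(h_0-h)^{-1}$, of order $(h_0-h)^{-1/2}$, and bounded, respectively.

### 4.1 Example 1: Illustration of Theorem 1

Take
$$A(\rho)=\begin{bmatrix}0&\rho\\-1/\rho&0\end{bmatrix},\qquad A_d=-I_2,\qquad\mathcal P=[1,4].$$
The characteristic equation is $s+e^{-sd}=\pm i$ for every $\rho$. Thus $\mathcal C=\mathcal P$, $h_0=\pi/4$, $\omega=2$, $a=32/(16+\pi^2)$ and $p=b=0$.

Cycle products of $J$ do not depend on how the eigenvectors are scaled. With $v_\rho=(\rho^{1/2},i\rho^{-1/2})^T$ and $y=\frac12|\log(\rho/\rho')|$, we obtain
$$J(\rho,\rho')=\cosh y+\frac{2\sinh y}{\sqrt{16+\pi^2}}.$$
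The best cycle alternates between $1$ and $4$. Hence
$$h^*(T,\mu)=\frac\pi4-\frac{16+\pi^2}{32\,T}\log\Big(\frac54+\frac3{2\sqrt{16+\pi^2}}\Big)+o(\mu+T^{-1}).$$
The uniqueness of the critical parameter in Theorem 2 therefore cannot be dropped.

### 4.2 Example 2: Illustration of Theorem 2

With $k=2/\pi$, consider
$$\dot x=-\rho x-(1+k\rho)\,x(t-d(t)),\qquad\mathcal P=[-\tfrac13,\tfrac13].$$
Put $\sin y=\rho/(1+k\rho)$, so that $|y|<1/2$. The delay margin at a fixed $\rho$ is
$$H(\rho)=\frac\pi2\,\frac{(1+ky)(1-k\sin y)}{\cos y}.$$
For $y\ne0$,
$$(1+ky)(1-k\sin y)-\cos y\ge y^2\Big(\frac12-\frac{y^2}{24}-\frac{k|y|}6-k^2\Big)>0.$$
So $h_0=\pi/2$, and the only critical parameter is the interior point $\rho_*=0$.

At that point $\omega=1$, $v_*=1$ and $\psi_*=(1+i\pi/2)^{-1}$. It follows that $a=4/(4+\pi^2)$ and $|q(1)|=2/\pi$. Moreover $\mathcal H=aH''(0)$, with $H''(0)=(\pi^2-8)/(2\pi)$. In (7) we have $\kappa=\pi/2$ and $\xi=\pi$, so $b/a=1/(2\pi)$. Theorem 2 gives
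$$h^*(T,\mu)=\frac\pi2-\frac\mu{2\pi}-\frac{(\pi^2+4)^2}{4\pi(\pi^2-8)}\,\frac1{T^2}+o(\mu+T^{-2}).$$

### 4.3 Example 3: Consensus under switching topology

Consider $\dot x=-\mathcal L(t)x(t-d(t))$. Here $\mathcal L(t)$ switches with dwell-time $T$ among Laplacians of connected undirected graphs whose nonzero eigenvalues lie in $[\rho_1,\rho_2]$, where $\rho_1>0$.

The average of the states is constant. On its orthogonal complement, Theorem 3 applies with $A=0$ and $A_d(\rho)=-\rho$. We have $h_0=\pi/(2\rho_2)$, and the only critical parameter is the vertex $\rho_2$. Time scaling gives $\sigma'(\rho_2)=ah_0/\rho_2>0$. Thus Assumption 2 holds with $c=0$.

Consequently, there is a finite dwell-time, depending only on $\rho_1$ and $\rho_2$, under which every such network reaches consensus for every constant delay
$$d<\frac\pi{2\rho_2}.$$
This is the fixed-topology bound of Olfati-Saber and Murray (2004), so it cannot be improved.

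For time-varying delays, the computation in Example 2 gives $b/a=1/(2\pi\rho_2)$. As $(\mu,1/T)\to0$, the worst-case margin over these networks is therefore
$$h^*=\frac1{\rho_2}\Big(\frac\pi2-\frac\mu{2\pi}\Big)+o(\mu).$$
Any fixed graph in the class having the eigenvalue $\rho_2$ already attains this first-order loss.

## 5. Concluding Remarks

Under a simple transversal root crossing, we have determined the leading-order effect of parameter jumps and of a one-sided delay-rate bound near the frozen delay margin. With a unique nondegenerate critical parameter, jumps cost at most order $T^{-2}$, and switching among non-commuting symmetric topologies adds nothing at leading order.

The results are asymptotic, and the finite dwell-time in the case $c=0$ has not been evaluated numerically. For a fixed $\mu>0$, the error in (12) eventually hides the $T^{-2}$ term, so the divergence of the dwell-time in that regime remains open. Several imaginary pairs at one parameter, directed topologies and agent-dependent delays are also not covered.

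## References

Briat, C. (2015). Stability analysis and control of a class of LPV systems with piecewise constant parameters. *Systems & Control Letters*, 82.

Briat, C., Ferrante, F., and Prieur, C. (2026). Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions. arXiv:2607.17260.

Chen, W.-H., and Zheng, W. X. (2010). Delay-independent minimum dwell time for exponential stability of uncertain switched delay systems. *IEEE Transactions on Automatic Control*, 55.

Hale, J. K. (1966). Averaging methods for differential equations with retarded arguments and a small parameter. *Journal of Differential Equations*, 2.

Hale, J. K., and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Kao, C.-Y., and Rantzer, A. (2007). Stability analysis of systems with uncertain time-varying delays. *Automatica*, 43.

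Karabacak, Ö. (2013). Dwell time and average dwell time methods based on the cycle ratio of the switching graph. *Systems & Control Letters*, 62.

Koru, A. T., Delibaşı, A., and Özbay, H. (2016). On dwell time minimization for switched delay systems: time-scheduled Lyapunov functions. *IFAC-PapersOnLine*, 49(10).

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58.

Mazenc, F., Malisoff, M., and Özbay, H. (2017). Stability analysis of switched systems with time-varying discontinuous delays. *American Control Conference*.

Morse, A. S. (1996). Supervisory control of families of linear set-point controllers, Part 1: exact matching. *IEEE Transactions on Automatic Control*, 41.

Olfati-Saber, R., and Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49.

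Wirth, F. (2005). A converse Lyapunov theorem for linear parameter-varying and linear switching systems. *SIAM Journal on Control and Optimization*, 44.

Yan, P., and Özbay, H. (2008). Stability analysis of switched time delay systems. *SIAM Journal on Control and Optimization*, 47.

Zakwan, M., and Ahmed, S. (2020). Dwell-time based stability analysis and $\mathcal L_2$ control of LPV systems with piecewise constant parameters and delay. arXiv:2002.12102.
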